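# Last-Iterate Privacy with Side Information: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaDPS (Li et al., 2022) preconditions gradients with non-sensitive side information before privatizing them. It releases one model, but its privacy guarantee pays for all $T$ iterates. For plain noisy gradient descent on smooth, strongly convex losses, the privacy loss of the last iterate is known to stay bounded. We determine when the same improvement is available to AdaDPS.

Let the losses have condition number $L/\mu$ and bounded gradient sensitivity. Let the side information be a data-independent sequence of diagonal preconditioners with entries in $[1,\kappa]$. If $(\sqrt\kappa-1)(\sqrt{L/\mu}-1)<2$, the unclipped method with a small constant step has bounded privacy loss. Otherwise, for every step size at most $1/L$, we construct instances whose last full-batch iterate attains nearly $\sqrt{2\kappa-1}/\kappa$ times the composition bound. At a fixed privacy level and accuracy, their dimension is polylogarithmic in $T$. With mini-batches and at least one epoch, they show that the noise level prescribed for AdaDPS is optimal up to a constant in the high-privacy regime.

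When the preconditioner is a running average computed on a worst-case public example, full-batch composition is asymptotically tight even for high-dimensional mean estimation. All the lower bounds also hold with clipping if the batch is large enough.

## 1 Introduction

Adaptive optimizers lose much of their advantage when their statistics are estimated from noisy gradients. Li et al. (2022) address this with AdaDPS, which divides each gradient by a vector $A^t$ of side information and only then clips and adds noise. Since $A^t$ is non-sensitive, the method inherits the composition guarantee of DP-SGD, under which the noise must grow like $\sqrt T$.

For unpreconditioned noisy descent, that guarantee is far from the best one. If the losses are smooth and strongly convex and only the final model is released, the noise need not grow with $T$ at all. AdaDPS also releases only its final model, and a bounded positive preconditioner preserves linear convergence. One might therefore expect the same improvement. We show that very mild side information can remove it almost entirely, in both scenarios considered by Li et al.

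**Without Public Data.** Suppose the whole schedule $A^0,A^1,\dots\in[1,\kappa]^d$ is fixed before training, so the optimizer keeps no data-dependent state besides the model. For small steps, a bounded privacy guarantee holds for all such schedules exactly when

$$(\sqrt\kappa-1)\big(\sqrt{L/\mu}-1\big)<2. \tag{1}$$

At $L/\mu=10^4$, preconditioners that vary by 5% already violate (1). The worst-case full-batch privacy parameter of the last iterate is then more than 99.8% of that of the whole trajectory.

**With Public Data.** Public gradients are evaluated at private iterates, so their accumulated statistics describe the trajectory. These statistics are never released, but they can be read from the final model. Here there is no dimension-free threshold. The private loss can have condition number 1, and the preconditioner can be a scalar that stays arbitrarily close to 1 with high probability.

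Our contributions are as follows.

- We show that Euclidean contraction, the standard sufficient condition for bounded privacy loss, is also necessary for a guarantee over all schedules, apart from one boundary case (Theorems 1 and 2).
- Above the threshold, we show that the noise calibration of Li et al. cannot be improved beyond a constant, even for strongly convex losses in polylogarithmic dimension. Corollary 1 gives the parameter range.
- For their running-average RMSProp rule, we give a quadratic example that asymptotically attains the full-batch composition bound (Theorem 3).

## 2 Related Work

Privacy amplification by iteration is due to Feldman et al. (2018). Bounds that converge in $T$ were proved for strongly convex losses by Chourasia et al. (2021) and Ye and Shokri (2022), and for convex losses on bounded domains by Altschuler and Talwar (2022). Bok et al. (2024) obtained the exact full-batch bound in the strongly convex case, and Bravo et al. (2025) relaxed contraction to a modulus of continuity. Our Theorem 1 applies the argument of Bok et al. The converse is the new part: failure of contraction stops that proof, but does not itself produce a leak.

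The closest negative result is by Annamalai (2024), who shows that composition can be tight for the last iterate with a non-convex loss. We compare the constructions in Section 4. Work on private preconditioning (Asi et al., 2021; Li et al., 2022; Ganesh et al., 2025) accounts for the entire trajectory.

Three ingredients have precedents outside privacy. Inequality (1) is the classical condition for $PH+HP$ to be positive definite for all positive matrices with the given condition numbers (Strang, 1962). Switching between stable linear systems is known to destroy stability (Liberzon, 2003). Attia and Koren (2021) vary the curvature of a convex loss along a trajectory to destabilize accelerated gradient descent.

## 3 Preliminaries and Setup

Two datasets of size $n$ are neighbors if they differ in one record.

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in O)\le e^\varepsilon\Pr(\mathcal M(D')\in O)+\delta$ for all neighbors $D,D'$ and events $O$. It is $\Gamma$-GDP (Dong et al., 2022) if testing $\mathcal M(D)$ against $\mathcal M(D')$ is always at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\Gamma,1)$.

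Dong et al. show that adding standard Gaussian noise to adaptively chosen vectors of sensitivities $a_t$ is $(\sum_t a_t^2)^{1/2}$-GDP, and that post-processing preserves GDP.

We study AdaDPS without momentum and with a constant step $\alpha$. For $t=0,\dots,T-1$, it draws an independent uniform batch $\mathcal B_t$ of size $b$ and sets

$$w^{t+1}=w^t-\frac\alpha b\Big(\sum_{i\in\mathcal B_t}\operatorname{clip}\big(\nabla f_i(w^t)/A^t,\,C\big)+\mathcal N(0,\sigma^2C^2I)\Big).$$

It outputs $w^T$. The *unclipped* update omits $\operatorname{clip}$, as the convergence analysis of Li et al. does. Their Theorem 1, following Abadi et al. (2016), gives $(\varepsilon,\delta)$-DP for $\varepsilon<c_1b^2T/n^2$ whenever

$$\sigma\ge c_2\,\frac{b\sqrt{T\log(1/\delta)}}{n\varepsilon}. \tag{2}$$

For $b=n$, composition gives $(2\sqrt T/\sigma)$-GDP. We state our lower bounds in the following form.

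**Definition 2.** Neighbors $D_+,D_-$ *leak at strength $s$ with accuracy $(\eta,\beta)$* if there is a function $S$ with the following property. For each sign, the run on $D_\pm$ can be coupled with independent $Z\sim\mathcal N(0,1)$ and $X\sim\mathrm{Bin}(T,b/n)$ so that

$$\Pr\Big(\Big|S(w^T)-\Big(Z\pm\frac{sX}{\sigma\sqrt T}\Big)\Big|>\eta\Big)\le\beta .$$

For $b=n$ the two Gaussian means differ by $2s\sqrt T/\sigma$, so strength 1 saturates composition.

**Notations.** Division of vectors is coordinate-wise, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $[h]=\sup_w\|\nabla^2h(w)\|$, $c=(L+\mu)/2$, $r=(L-\mu)/2$ and

$$\gamma=\sqrt{2\kappa-1}/\kappa .$$

Constants, including those in $O(\cdot)$, may depend on $\mu,L,\kappa,\alpha$ and on nothing else.

## 4 Storing the Noise in the Model

In our construction, the distinguishing record adds a linear term to a loss shared by all records. This has the same effect as shifting the mean of the injected noise. It therefore suffices to build one strongly convex loss whose last iterate reveals the sum of all past noise along prescribed directions.

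### 4.1 Intuition

Take $\alpha=1/20$, $A=(3,1)$, and a quadratic with Hessian

$$H=\begin{pmatrix}12&-8\\-8&7\end{pmatrix},$$

whose eigenvalues lie in $[1,20]$. One noiseless step $x\mapsto x'$ satisfies $3x_1'+4x_2'=4x_1+3x_2$. Now exchange the two coordinates in both $A$ and $H$, and take another step. Then $4x_1''+3x_2''=4x_1+3x_2$, so this quantity never decays. We call such a block of coordinates a *register*.

The schedule can change $A$, but the loss cannot depend on time. We get around this with a *clock*. AdaDPS preconditions the gradient and leaves the noise isotropic, so $A^t$ controls the variance of each coordinate. On a large block of coordinates, the squared norm concentrates around a value set by the schedule. A few blocks spell out $t$ in binary, and a single strongly convex loss uses their norms to select the Hessian of the registers.

One register can hold the sum, but its range of about $\sqrt T$ requires a clock of dimension about $T$. We instead use further registers as a binary *counter*, which repeatedly rounds and stores the first register and then resets it.

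**Comparison to Annamalai (2024).** That work also keeps a running statistic in the model, and also uses many records to avoid clipping. Its loss is non-convex, and its gradient involves discontinuous rounding. Here every record's loss is infinitely differentiable, with Hessian between $\mu I$ and $LI$ everywhere. Unpreconditioned noisy descent on the same records has bounded privacy loss.

## 5 Privacy Analysis

### 5.1 Without Public Data

**Assumption 1.** Every loss satisfies $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu\le L$, and $0<\alpha\le1/L$.

**Assumption 2.** The vectors $A^t\in[1,\kappa]^d$ and the point $w^0$ are fixed before training.

**Assumption 3.** Any two records' losses satisfy $\|(\nabla f(w)-\nabla f'(w))/A^t\|\le2C$ for all $w,t$.

Define

$$\rho=\sup\|I-\alpha HP\|,$$

over all dimensions, symmetric $H$ with spectrum in $[\mu,L]$, and diagonal $P$ with entries in $[1/\kappa,1]$.

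**Lemma 1.** If (1) holds, then $\rho<1$ for all sufficiently small $\alpha$. If (1) fails, then $\rho>1$ for every $\alpha\in(0,1/L]$.

**Theorem 1.** Under Assumptions 1–3, if $\rho<1$, the last iterate of the unclipped update is $\frac2\sigma\sqrt{\frac{1+\rho}{1-\rho}}$-GDP for every $T$, $d$ and $b$.

Our main result is the converse.

**Theorem 2.** Suppose $\alpha\le1/L$ and $\rho>1$. Let $T\ge2$, $b\le n$, $\sigma\ge1$, $\tau\in(0,1)$ and $\eta,\beta\in(0,1/2]$, and put $\theta=\tau b\sqrt T/(n\sigma)$. In dimension

$$d=O\Big(\Big(\frac{\log(T/\beta)+\theta^2}{\eta}\Big)^{19}\Big)$$

there are a schedule, an initial point and neighbors $D_\pm$ that satisfy Assumptions 1–3 and leak at strength $\gamma\tau$ with accuracy $(\eta,\beta)$. This holds for the unclipped update. It also holds with clipping if $b\ge c_0\sigma\sqrt d/(1-\tau)$, for a constant $c_0$.

Take $b=n$, $\tau\to1$ and $\eta,\beta\to0$. It follows that no guarantee valid for all $n$ and $d$ is better than $\gamma\cdot2\sqrt T/\sigma$-GDP. For mini-batches, the theorem gives a converse to (2).

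**Corollary 1.** Suppose $\alpha\le1/L$, $\rho>1$, $T\ge\max\{2,n/b\}$, $0<\varepsilon\le1$ and $0<\delta\le\min\{\varepsilon^4,10^{-7}\}$. If

$$1\le\sigma\le\frac{\gamma}{32}\cdot\frac{b\sqrt{T\log(1/\delta)}}{n\varepsilon},$$

then on some instance satisfying Assumptions 1–3, of dimension $d=O((\log^2(T/\delta)/\varepsilon)^{19})$, the last unclipped iterate is not $(\varepsilon,\delta)$-DP. The same holds with clipping if $b\ge2c_0\sigma\sqrt d$.

**Remark (Bounded Domains).** On the event used in the proof, all iterates lie in a ball of radius $O(\sigma C\sqrt d/b)$. Both lower bounds therefore survive projection onto that ball.

### 5.2 With Public Data

Li et al. analyze RMSProp with the public gradient $\hat g^t$ at $w^t$. Their convex theorem allows the averaging weight $1-1/t$, which in our indexing gives

$$A^t=\Big(\frac1{t+1}\sum_{s=0}^t(\hat g^s)^2\Big)^{1/2}+\epsilon_0 . \tag{3}$$

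**Theorem 3.** Let $\alpha,\epsilon_0,\tau,\eta,\beta\in(0,1)$ and $\sigma\ge1$. For all sufficiently large $T$, there is a dimension $d$ for which the following holds for all $b\le n$. Some public dataset, consisting of copies of one least-squares example, and some neighbors $D_\pm$ with losses $\frac12\|w-x_i\|^2$ leak under (3) at strength $\tau$ with accuracy $(\eta,\beta)$.

With probability at least $1-\beta$, every $A^t$ is a multiple of $\mathbf 1$ with entries within $\eta$ of 1. Both statements hold for the unclipped update, and with clipping for all sufficiently large $b$.

With $A^t\equiv\mathbf 1$, Theorem 1 gives $\frac2\sigma\sqrt{2/\alpha}$-GDP for these same private losses. All proofs are in Appendix A.

## 6 Conclusion

Side information adds nothing to the composition bound, but it can remove the privacy gained by hiding the trajectory. For arbitrary bounded schedules and small steps, (1) is the exact boundary. Beyond it, a better analysis of AdaDPS needs more than smoothness and strong convexity, for example a limit on how quickly the schedule changes.

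These are worst-case results. Our schedules are designed together with the loss, and the public example in Theorem 3 is not drawn from the private distribution. We have not optimized the exponent 19 or the constants. The case $\rho=1$ is left open.

## A Proofs

Let $s=\alpha\sigma C/b$. Replacing $w$ by $w/s$ and each private loss $f$ by $s^{-2}f(s\,\cdot)$ preserves Hessians. We may therefore assume that $C=b/(\alpha\sigma)$, so the noise added to the iterate is $\xi^t\sim\mathcal N(0,I)$. Symbols introduced inside a proof are local to it.

### A.1 Proof for Lemma 1 (The threshold)

For a vector $p$, the vectors $(H-cI)p$ fill the ball of radius $r\|p\|$, as one sees by taking $H-cI$ to be a multiple of a reflection. So $\rho$ is the supremum of

$$\|v-\alpha cPv\|+\alpha r\|Pv\| \tag{4}$$

over $P$ and unit vectors $v$. Put $u=\|Pv\|\in[1/\kappa,1]$. Since $(I-P)(P-I/\kappa)\succeq0$,

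$$\langle v,Pv\rangle\ \ge\ \frac{1+\kappa u^2}{1+\kappa}\ \ge\ \frac{2\sqrt\kappa}{1+\kappa}\,u . \tag{5}$$

The first inequality is an equality for $P_*=\operatorname{diag}(1,1/\kappa)$, for which $u$ takes every value in $[1/\kappa,1]$. Hence the supremum is attained in dimension two, at $P_*$.

Compare $\|v-\alpha cP_*v\|^2$ with $(1-\alpha ru)^2$, using $c^2-r^2=\mu L$. This shows that (4) minus 1 has the sign of

$$2r+\alpha\mu Lu-2c\,\frac{1+\kappa u^2}{(1+\kappa)u}.$$

If $r<2c\sqrt\kappa/(1+\kappa)$, this is negative for all $u$ once $\alpha$ is small. Otherwise it is positive at $u=\kappa^{-1/2}$. The condition on $r$ rearranges to $L(\sqrt\kappa-1)^2<\mu(\sqrt\kappa+1)^2$, which is (1). ∎

### A.2 Proof for Theorem 1 (Below the threshold)

We follow Bok et al. (2024). It suffices to prove the bound for fixed batches. The noiseless updates $\Phi_t,\Phi_t'$ on two neighbors are $\rho$-Lipschitz and differ by at most $s=2/\sigma$. Set

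$$a_t=s\,\frac{1+\rho}{1+\rho^T}\,\rho^{T-1-t},\qquad z_0=0,\qquad z_{t+1}=\rho z_t+s-a_t .$$

Summing gives $z_T=0$. Since $a_t$ is nondecreasing, all $z_t\ge0$.

Let $w^t$ be the run on the first dataset. Starting from $\tilde w^0=w^0$, define

$$h^t=\operatorname{clip}\big(\Phi_t(w^t)-\Phi_t'(\tilde w^t),a_t\big),\qquad \tilde w^{t+1}=\Phi'_t(\tilde w^t)+\xi^t+h^t .$$

By induction $\|w^t-\tilde w^t\|\le z_t$, so $w^T=\tilde w^T$. The two output laws are thus obtained by applying one function to $(\xi^t+h^t)_t$ and to $(\xi^t)_t$. Each $h^t$ is determined by the earlier terms of the first sequence and has norm at most $a_t$. Gaussian composition and $\sum_ta_t^2\le s^2(1+\rho)/(1-\rho)$ finish the proof. ∎

### A.3 Proof for Theorem 2 (Above the threshold)

Throughout, $\rho>1$. This forces $\kappa>1$ and $L>\mu$, since otherwise $HP$ is symmetric with spectrum in $[\mu/\kappa,L]$.

#### A.3.1 Registers

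**Lemma 2.** There are constants $m$, $r'<r$ and $\nu>0$, a vector $g\in\mathbb R^m$, unit vectors $\ell_t\in\mathbb R^m$, diagonal matrices $P_t$ with entries in $\{1/\kappa,1\}$, and symmetric $H_t$ with $\|H_t-cI\|\le r'$, such that for $M_t=I-\alpha P_tH_t$ and all $t$:

- (a) $M_t^\top\ell_{t+1}=\ell_t$ and $\langle\ell_{t+1},P_t\ell_t\rangle=\nu$.
- (b) $\|M_tx\|\le(1-\alpha\mu/\kappa)\|x\|$ whenever $x\perp\ell_t$.
- (c) $\|P_tg\|\le1$ and $\langle\ell_{t+1},P_tg\rangle=\gamma$.

*Proof.* **One step in the plane.** By symmetry and continuity, (4) exceeds 1 for $P_*$ and some unit $v$ with positive entries. The open disc with center $v-\alpha cP_*v$ and radius $\alpha r\|P_*v\|$ has its center inside the unit circle and contains points outside it. It therefore contains an open arc of unit vectors $v'$. Each of them equals $(I-\alpha H_*P_*)v$ for a symmetric $H_*$ with $\|H_*-cI\|<r$.

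Since $\alpha L\le1$, this disc lies in the open disc whose diameter joins $v-P_*v$ to $v$. For a unit vector $v'$, membership in the larger disc means

$$\langle v',e\rangle>\langle v,e\rangle,\qquad e=2v-P_*v=(v_1,\lambda v_2),\quad\lambda=2-1/\kappa .$$

So $v'$ lies strictly between $v$ and its mirror image across $e$. That image is $((2h-1)v_1,(2h\lambda-1)v_2)$, where $h=\langle v,e\rangle/\|e\|^2\in(1/\lambda,1)$. Its entries are positive, and

$$1<\frac{2h\lambda-1}{2h-1}<\frac{\lambda}{2-\lambda}=2\kappa-1.$$

The ratios $a_i=v_i'/v_i$ therefore satisfy $0<a_1<1<a_2<(2\kappa-1)a_1$.

As $v'$ moves from $v$ to $(0,1)$, the ratio $\log a_1/\log a_2$ is analytic and unbounded, hence constant on no subarc. Choose $v'$ in our arc to make it rational. Then $a_2=\vartheta^j$ and $a_1=\vartheta^{j-m}$ for some $\vartheta>1$ and integers $0<j<m$.

**Repeating the step.** Let $\ell$ be the unit vector proportional to $(1,\vartheta,\dots,\vartheta^{m-1})$. Write $\ell=\ell^{(1)}+\ell^{(2)}$, where $\ell^{(1)}$ keeps only the last $j$ entries. Then

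$$a_1\ell^{(1)}+a_2\ell^{(2)}=Q\ell$$

for a cyclic shift $Q$. Thus the numbers $\|\ell^{(i)}\|^2$ and $v_i^2$ solve the same nonsingular system $x_1+x_2=1=a_1^2x_1+a_2^2x_2$, and are equal.

The matrix $U$ with columns $\ell^{(i)}/v_i$ is therefore an isometry, with $Uv=\ell$ and $Uv'=Q\ell$. Let $P$ be diagonal, with entries 1 on the last $j$ coordinates and $1/\kappa$ elsewhere. Let $H=cI+U(H_*-cI)U^\top$. Then $PU=UP_*$ and $(I-\alpha HP)\ell=Q\ell$. Define

$$\ell_t=Q^{-t}\ell,\qquad P_t=Q^{-t-1}PQ^{t+1},\qquad H_t=Q^{-t-1}HQ^{t+1}.$$

This gives (a), with $\nu=\langle\ell,PQ\ell\rangle>0$.

For (b), it suffices to consider $I-\alpha PH$ on vectors orthogonal to $Uv'$. This matrix preserves the range of $U$ and its orthogonal complement. On the complement it equals $I-\alpha cP$, which satisfies the bound. On the range it acts as $M_*=I-\alpha P_*H_*$. Since $M_*^\top v=v'$, it maps the line $(v')^\perp$ into $v^\perp$ and scales lengths by $|\det M_*|$. The eigenvalues of $P_*H_*$ lie in $[\mu/\kappa,L]$, so $|\det M_*|\le1-\alpha\mu/\kappa$.

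For (c), the vectors $\ell$ and $P\mathbf 1$ both have nondecreasing positive entries that vary by a factor of at most $2\kappa-1$. Their entrywise ratios therefore vary by at most that factor. By (5) with $2\kappa-1$ in place of $\kappa$, the cosine between them is at least $\gamma$. Since $Q\mathbf 1=\mathbf 1$, a multiple of $\mathbf 1$ serves as $g$. ∎

#### A.3.2 The clock

Fix two smooth functions on $\mathbb R$:

- A bump $\omega$ with values in $[0,1]$, equal to 1 on $[-\frac14,\frac14]$ and to 0 outside $[-\frac13,\frac13]$.
- A bounded function $u$ with $u(s)=s^2/2$ on $[-1,1]$, $|u''|\le1$, and $u'$ compactly supported.

Taylor's theorem gives $\|\nabla h\|^2\le2[h](\sup h-\inf h)$ for every smooth bounded $h$. With the product rule, this yields two facts.

**(G1)** A product of $J$ functions of separate variables, each with values in $[0,1]$ and $[\,\cdot\,]\le a$, has $[\,\cdot\,]\le3Ja$.

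**(G2)** Suppose the $\chi_i$ take values in $[0,1]$, have disjoint and locally finite supports, and satisfy $[\chi_i]\le a$. If $|h_i|\le M$ and $[h_i]\le a'$, then $\big[\sum_i\chi_i(y)h_i(x)\big]\le(\sqrt{a'}+\sqrt{2aM})^2$.

The next lemma says that one strongly convex loss can simulate noisy descent on time-varying non-convex potentials.

**Lemma 3.** There is a constant $a_0\in(0,1]$ with the following property. Let $B^2\ge K+\log(T/\beta)$. Let $\psi_0,\dots,\psi_{T-1}$ be smooth functions on $\mathbb R^K$ with $[\psi_t]\le a_0$ and $\|\nabla\psi_t(0)\|\le a_0B$.

Then in dimension $d=O(KB^2\log^2T)$ there are $f$, $(A^t)$ and $w^0$ satisfying Assumptions 1–2, with $w=(x_1,\dots,x_K,y)$ and preconditioner $P_t$ on each $x_i\in\mathbb R^m$, for which the following holds. Define

$$w^{t+1}=w^t-\alpha\nabla f(w^t)/A^t+\xi^t, \tag{6}$$

$$z^{t+1}=z^t-\nabla\psi_t(z^t)+\zeta^t,\qquad z^0=0, \tag{7}$$

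where $\zeta_i^t=\langle\ell_{t+1},\xi^t_{x_i}\rangle$. Outside an event of probability $\beta$, the bound $\max_t\|z^t\|\le B$ implies that

- $\langle\ell_t,x_i^t\rangle=z_i^t$ and $\|w^t\|=O(\sqrt d)$ for all $i$ and $t\le T$;
- $\|\nabla f(w^t)\|=O(\sqrt d)$ for all $t<T$.

*Proof.* **Register losses.** Let $\tilde\psi_t(z)=\omega(\|z\|/(4B))(\psi_t(z)-\psi_t(0))$. It has the same gradient as $\psi_t$ for $\|z\|\le B$, and satisfies $[\tilde\psi_t]=O(a_0)$ and $|\tilde\psi_t|=O(B^2)$.

Write $\Lambda_tx=(\langle\ell_t,x_i\rangle)_{i\le K}$, and diagonalize $H_t-cI=\sum_j\lambda_je_{tj}e_{tj}^\top$. With $B_1$ a large constant multiple of $B$, set

$$h_t(x)=\sum_{i,j}\lambda_jB_1^2\,u\Big(\frac{\langle e_{tj},x_i\rangle}{B_1}\Big)+\frac{\tilde\psi_t(\Lambda_tx)}{\alpha\nu}.$$

Then $|h_t|=O(KB^2)$, and $[h_t]\le(r+r')/2$ if $a_0$ is small enough.

**The schedule.** Pick $p_0\in(1/\kappa,1)$, and let $s_0$ solve $(1-\alpha cp_0)^2s_0+1=s_0$. The map $p\mapsto(1-\alpha cp)^2$ is strictly decreasing on $[1/\kappa,1]$. So there is a constant $s_1>s_0$ such that

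$$(1-\alpha cp)^2s+1=s'$$

has a solution $p\in[1/\kappa,1]$ for all $s,s'\in\{s_0,s_1\}$.

Let $y$ consist of $J=\lceil\log_2T\rceil$ blocks $y_j\in\mathbb R^N$. Let $s_j^t$ be $s_0$ or $s_1$ according to the $j$-th bit of $t$. On block $j$, take $1/A^t$ to be the value $p_j^t$ that sends $s_j^t$ to $s_j^{t+1}$. Start from $x^0=0$ and $y_j^0=\sqrt{s_0}\,\mathbf 1$.

**The loss.** Define

$$\chi_t(y)=\prod_{j=1}^J\omega\Big(\frac{\|y_j\|^2/N-s_j^t}{s_1-s_0}\Big),\qquad f(w)=\frac c2\|w\|^2+\sum_{t<T}\chi_t(y)h_t(x).$$

The supports of the $\chi_t$ are disjoint. Each factor has $[\,\cdot\,]=O(1/N)$, because $\|y_j\|^2=O(N)$ on its support. Take $N$ to be a large constant times $JKB^2$. By (G1) and (G2), the sum has $[\,\cdot\,]\le r$. Hence $f$ satisfies Assumption 1, and $d=mK+JN$ is as claimed.

**The trajectory.** Consider $\bar y_j^{t+1}=(1-\alpha cp_j^t)\bar y_j^t+\xi^t_{y_j}$, started at $y_j^0$. The entries of $\bar y_j^t$ are independent Gaussians with second moment $s_j^t$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$,

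$$\Big|\frac{\|\bar y_j^t\|^2}N-s_j^t\Big|\le\frac{s_1-s_0}4\quad\text{and}\quad\|\xi_x^t\|=O(B)\qquad\text{for all }j,t.$$

Assume this, and that $\max_t\|z^t\|\le B$. We show by induction that $y^t=\bar y^t$, $\Lambda_tx^t=z^t$ and $\|x^t\|\le B_1$.

If these hold at time $t$, then $\chi_t(y^t)=1$ and $\nabla\chi_t(y^t)=0$, while every other $\chi_{t'}$ vanishes near $y^t$. So $y^{t+1}=\bar y^{t+1}$ and

$$x_i^{t+1}=M_tx_i^t-\nu^{-1}\partial_i\psi_t(z^t)\,P_t\ell_t+\xi^t_{x_i}.$$

Lemma 2(a) gives $\Lambda_{t+1}x^{t+1}=z^{t+1}$. For $x_\perp^t=x^t-\Lambda_t^\top z^t$, Lemma 2(b) gives

$$\|x_\perp^{t+1}\|\le(1-\alpha\mu/\kappa)\|x_\perp^t\|+O(B),$$

with a constant that does not depend on $B_1$. Iterating from $x^0=0$ yields $\|x^{t+1}\|\le B_1$ once $B_1/B$ is large enough.

Finally, $w^t$ and $\nabla f(w^t)$ both have norm $O(B+\sqrt{JN})=O(\sqrt d)$. ∎

#### A.3.3 The counter

**Lemma 4.** Let $k=\lceil k_0\eta^{-1}\log(T/\beta)\rceil$ for a large constant $k_0$, and put $K=2k+1$ and $B=2k^8$. There are potentials satisfying the hypotheses of Lemma 3, and a function $\mathcal D$, such that with probability at least $1-\beta$ the process (7) satisfies

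$$\max_t\|z^t\|\le B\qquad\text{and}\qquad\Big|\mathcal D(z^T)-\sum_{t<T}\zeta_1^t\Big|\le\eta\sqrt T .$$

*Proof.* All numerical inequalities below hold once $k_0$ is large. Set

$$\lambda=k^{-3},\qquad R=k^5,\qquad n_1=k^4,\qquad n_0=k^{14}.$$

Write $z=(q,a,a')\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. A coordinate is *parked* at $jR$, for $j\in\mathbb Z$, if it lies within $R/10$ of $jR$. The blocks $a,a'$ store bits by parking at $0$ or $R$.

**Holding and writing.** Fix a smooth, even, 1-periodic function $\phi$ with

$$\phi'(s)=s\ \text{ on }[0,\tfrac15],\qquad \tfrac15\le\phi'\le\tfrac14\ \text{ on }[\tfrac15,\tfrac3{10}],\qquad \phi'(s)=\tfrac12-s\ \text{ on }[\tfrac3{10},\tfrac12].$$

Let $V(s)=R^2\phi(s/R)$, summed over entries when $s$ is a vector.

For $j=(j_0,\dots,j_k)\in\mathbb Z^{k+1}$, let $G(j)\in\{0,1\}^k$ be the binary expansion of $j_0+\sum_{i\ge1}2^{i-1}j_i$ modulo $2^k$. Define

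$$W(q,a,a')=\frac{\|a'\|^2}2-\sum_j\omega\Big(\frac qR-j_0\Big)\prod_{i=1}^k\omega\Big(\frac{a_i}R-j_i\Big)\sum_{l=1}^k2R^2G_l(j)\,u'\Big(\frac{a'_l}{2R}\Big).$$

By (G1) and (G2), $[W]=O(k^2)$. If $(q,a)$ is parked at $Rj$ and $\|a'\|_\infty\le2R$, then $\nabla W=(0,0,a'-RG(j))$.

An epoch has four phases.

| Phase | Steps | $\psi_t/\lambda$ |
|---|---|---|
| Collect | $n_0$ | $V(a)+V(a')$ |
| Round | $2n_1$ | $V(q)+V(a)+V(a')$ |
| Add | $n_1$ | $V(q)+V(a)+W(q,a,a')$ |
| Reset | $n_1$ | $q^2/2+V(a)+V(a')$ |

After each epoch, $a$ and $a'$ exchange roles. Run $E=\lfloor T/(n_0+4n_1)\rfloor$ epochs, and spend the remaining steps collecting. We have $[\psi_t]=O(1/k)\le a_0$ and $\nabla\psi_t(0)=0$.

The decoder reads the most recently written block as an integer in $[-2^{k-1},2^{k-1})$, multiplies it by $R$, and adds $q^T$. If $E=0$, it returns $q^T$.

**A good event.** Let $\bar q$ be the process obtained from the update for $q$ by omitting $\partial_qW$. It depends only on $(\zeta_1^t)$. Call the points within $R/5$ of $R(\mathbb Z+\frac12)$ *ridges*. Consider three events.

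1. Every entry of every $\zeta^t$ is at most $k$ in absolute value.
2. Every sum of at most $2n_0$ consecutive $\zeta_1^t$ is at most $k\sqrt{2n_0}$ in absolute value.
3. In each Round phase, $\bar q$ is off the ridges at some time within the first $n_1$ steps.

The first two fail with probability $O(kT^2e^{-k^2/2})$.

Under the first event, a Round step has length at most $\lambda R/4+k\le R/10$, so it cannot jump between ridges. While on one ridge, the offset from its midpoint follows $o\mapsto(1+\lambda)o+\zeta_1^t$. After $n_1$ steps, this linear recursion is conditionally Gaussian with standard deviation at least $(1+\lambda)^{n_1-1}$. It lies in $[-R/5,R/5]$ with probability at most $R(1+\lambda)^{1-n_1}\le e^{-k/2}$.

All three events therefore hold with probability at least $1-\beta/2$.

**The counter is correct on this event.** We use three deterministic observations.

- Under $\lambda V$, a parked coordinate stays parked, since $(1-\lambda)R/10+k\le R/10$.
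- Under $\lambda V$, an unparked coordinate off the ridges approaches the nearest multiple of $R$ by at least $\lambda R/10-k\ge k^2/20$ per step. It parks within $4k^3\le n_1$ steps. Each Round phase thus parks $\bar q$ at a multiple of $R$ within distance $R$ of its starting value.
- Under the gradient $\lambda(s-s^*)$, a coordinate stays within $k/\lambda=k^4$ of a convex combination of its initial value and $s^*$. After $n_1$ steps, the weight on the initial value is at most $e^{-k}$.

Now induct over time. During Add, $(q,a)$ stays parked and $\|a'\|_\infty\le2R$, so $\partial_qW=0$ and $q=\bar q$. At the end of Add, $a'$ is parked at the bits of the updated sum. Reset parks $q$ at 0.

Throughout, $|q|\le\sqrt2k^8+3R$ and all other entries are at most $2R$ in absolute value. Hence $\|z^t\|\le B$. The stored sum has absolute value at most $2k^3T<2^{k-1}$, so it is decoded correctly.

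**The accumulated error.** Let $q_e^-$ and $q_e^+$ be the values of $\bar q$ at the start and end of the $e$-th Collect phase. The final, possibly empty, phase has index $E+1$. Let $D_e$ be the multiple of $R$ nearest to $\bar q$ at the end of the $e$-th Round phase. On the good event,

$$\mathcal D(z^T)-\sum_{t<T}\zeta_1^t=\sum_{e\le E}(D_e-q_e^+)+\sum_{e\le E+1}q_e^--\sum_{t\notin\text{Collect}}\zeta_1^t . \tag{8}$$

On that event, the first sum equals $\sum_e\Delta_e$, where $\Delta_e=(D_e-q_e^+)\mathbb 1\{|D_e-q_e^+|\le R\}$. Given the past up to the end of Collect, the mean of $\Delta_e$ is a function of $q_e^+$. This function is odd, $R$-periodic and bounded by $R$, so it integrates to zero over a period.

Given the past up to the start of Collect, $q_e^+$ is Gaussian with variance $n_0$. Modulo $R$, its Fourier coefficients have moduli $e^{-2\pi^2j^2n_0/R^2}$, so its density is within $e^{-k}$ of uniform in $L^1$. The conditional mean of $\Delta_e$ is therefore at most $Re^{-k}$ in absolute value. By the Azuma–Hoeffding inequality,

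$$\Big|\sum_e\Delta_e\Big|\le kR\sqrt E+ERe^{-k}$$

except with probability $2e^{-k^2/2}$.

In the second sum, $q_1^-=0$. Each later term is $(1-\lambda)^{n_1}$ times the value before Reset, plus a centered Gaussian of variance at most $k^3$. These Gaussians are independent, and the other contributions total at most $EBe^{-k}$ on the good event. The third sum is a centered Gaussian of variance $4k^4E$.

Bound both Gaussian sums by $k$ standard deviations. With overall probability at least $1-\beta$, the absolute value of (8) is then at most

$$2k^6\sqrt E\le2\sqrt T/k\le\eta\sqrt T .\qquad∎$$

#### A.3.4 Adding the distinguishing record

Apply Lemmas 3 and 4, each with failure probability $\beta^2e^{-2\theta^2}/2$. The dimension is $O(k^{19})$, as claimed. Let $S(w^T)=\mathcal D(\Lambda_Tx^T)/\sqrt T$.

There is a set $\mathcal G$ of noise sequences, of Gaussian measure at least $1-\beta^2e^{-2\theta^2}$, on which the iteration (6) satisfies

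$$\Big|S(w^T)-\frac1{\sqrt T}\sum_t\langle\ell_{t+1},\xi^t_{x_1}\rangle\Big|\le\eta\qquad\text{and}\qquad\max_{t<T}\|\nabla f(w^t)\|=O(\sqrt d). \tag{9}$$

Let $D_\pm$ contain $n-1$ records with loss $f$, and one with loss $f(w)\mp\tau C\langle g,x_1\rangle$. Assumption 3 holds by Lemma 2(c).

Let $I_t$ indicate that the last record is in $\mathcal B_t$. The unclipped run on $D_\pm$ is exactly (6) with $\xi^t_{x_1}$ replaced by

$$\xi^t_{x_1}\pm I_t\,\frac\tau\sigma\,P_tg .$$

The density of this noise sequence with respect to the standard Gaussian one has second moment at most

$$\Big(1+\frac{b^2}{n^2}\big(e^{\tau^2/\sigma^2}-1\big)\Big)^T\le e^{2\theta^2}.$$

By Cauchy–Schwarz, the shifted sequence lies outside $\mathcal G$ with probability at most $\beta$. When it lies in $\mathcal G$, Lemma 2(c) and (9) give

$$\Big|S(w^T)-\Big(Z\pm\frac{\gamma\tau X}{\sigma\sqrt T}\Big)\Big|\le\eta,\qquad Z=\frac1{\sqrt T}\sum_t\langle\ell_{t+1},\xi^t_{x_1}\rangle,\quad X=\sum_tI_t .$$

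On the same event, every preconditioned per-record gradient has norm at most $O(\sqrt d)+\tau C$. Since $C=b/(\alpha\sigma)$, this is at most $C$ when $b\ge c_0\sigma\sqrt d/(1-\tau)$. The clipped and unclipped runs then coincide. ∎

### A.4 Proof for Corollary 1 (Necessary noise)

Let $x=\sqrt{\log(1/\delta)}\ge4$. Choose $\tau$ so that $\gamma\theta=16\varepsilon/x$. The hypothesis on $\sigma$ gives $\tau\le1/2$. Apply Theorem 2 with $\eta=\varepsilon/(4(x+1))$ and $\beta=\delta/4$, which gives the stated dimension.

With probability at least $1/2$, a binomial variable is at least the integer part of its mean. Since $bT/n\ge1$, we have $X\ge bT/(2n)$ with at least this probability. In that case $\gamma\tau X/(\sigma\sqrt T)\ge8\varepsilon/x$.

Let $\bar\Phi$ be the standard Gaussian tail. Its hazard rate at $s\ge0$ lies in $[s,s+1]$, so

$$\bar\Phi(x-8\varepsilon/x)\ge e^{4\varepsilon}\bar\Phi(x),\qquad \bar\Phi(x-2\eta)\le e^{\varepsilon/2}\bar\Phi(x),\qquad \bar\Phi(x)\ge\frac{\sqrt\delta}{\sqrt{2\pi}(x+1)}.$$

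The probabilities $p_\pm$ of the event $S(w^T)>x-\eta$ under $D_\pm$ therefore satisfy

$$p_+\ge\frac{1+e^{4\varepsilon}}2\bar\Phi(x)-\beta\ge e^{2\varepsilon}\bar\Phi(x)-\beta,\qquad p_-\le e^{\varepsilon/2}\bar\Phi(x)+\beta .$$

Using $\varepsilon\ge\delta^{1/4}$,

$$p_+-e^\varepsilon p_-\ \ge\ \frac\varepsilon2\bar\Phi(x)-\delta\ \ge\ \frac{\delta^{3/4}}{2\sqrt{2\pi}(x+1)}-\delta\ >\ \delta .$$

The last step holds because $e^{x^2/4}>4\sqrt{2\pi}(x+1)$ for $x\ge4$. ∎

### A.5 Proof for Theorem 3 (With public data)

Let $e=\mathbf 1/\sqrt d$ and $w^0=0$. The private points are $n-1$ copies of $0$ and one copy of $\pm\tau Ce$. For a small $\nu>0$, the public loss is

$$\hat f(w)=\frac{(1-\epsilon_0)\sqrt d}{2\nu}\big(1+\nu\langle e,w\rangle\big)^2 .$$

Consider the unclipped run first. Put $q_t=\langle e,w^t\rangle$ and $\zeta_t=\langle e,\xi^t\rangle$, and define $I_t$ as before. Every entry of (3) equals

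$$a_t=\epsilon_0+(1-\epsilon_0)\Big(\frac1{t+1}\sum_{s\le t}(1+\nu q_s)^2\Big)^{1/2},$$

and

$$q_{t+1}=q_t-\frac{\alpha q_t\mp I_t\tau/\sigma}{a_t}+\zeta_t .$$

Conditionally on $(\zeta_t,I_t)_t$, the component $w_\perp^T$ orthogonal to $e$ is a centered isotropic Gaussian. Its variance per coordinate is $V_T$, where

$$V_0=0,\qquad V_{t+1}=(1-\alpha/a_t)^2V_t+1 .$$

None of these scalar recursions involves $d$.

**The variance reveals the average iterate.** For fixed $(\zeta_t,I_t)_t$, the recursions are smooth in $\nu$ near 0. A superscript $\circ$ denotes values at $\nu=0$. There $a_t^\circ=1$, and $V_t^\circ$ is deterministic and increasing in $t$.

Write $\bar q_t=\frac1{t+1}\sum_{s\le t}q_s^\circ$. Differentiating at $\nu=0$ gives $\partial_\nu a_t=(1-\epsilon_0)\bar q_t$, and hence

$$\partial_\nu V_T=\sum_{t<T}\pi_t\bar q_t,\qquad \pi_t=2\alpha(1-\epsilon_0)(1-\alpha)^{2(T-t)-1}V_t^\circ .$$

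Let $\Pi=\sum_t\pi_t>0$, and define

$$S(w^T)=\frac{\alpha\sqrt T}{\nu\Pi}\Big(\frac{\|w^T_\perp\|^2}{d-1}-V_T^\circ\Big).$$

Let $d\to\infty$ and then $\nu\to0$. By the law of large numbers, $S(w^T)$ converges in probability to

$$S^\circ=\alpha\sqrt T\sum_t(\pi_t/\Pi)\,\bar q_t .$$

Also $\max_t|a_t-1|\to0$ in probability. Both limits hold for each of the finitely many sequences $(I_t)$, so they are uniform in $b$ and $n$.

**The average iterate reveals the noise sum.** Let $u_t=\zeta_t\pm I_t\tau/\sigma$, and put

$$Y=\frac1{\sqrt T}\sum_{t<T}u_t=Z\pm\frac{\tau X}{\sigma\sqrt T}.$$

Summing $q_{s+1}^\circ=(1-\alpha)q_s^\circ+u_s$ gives $\alpha\sum_{s\le t}q_s^\circ=\sum_{s\le t}u_s-q_{t+1}^\circ$. With $j=T-1-t$, this yields

$$\alpha\sqrt T\,\bar q_t-Y=\frac{j}{t+1}\,Y-\frac{\sqrt T}{t+1}\Big(\sum_{t<s<T}u_s+q_{t+1}^\circ\Big).$$

The $L^2$ norms of $u_s$, $q_s^\circ$ and $Y$ are at most $2$, $2/\alpha$ and $2\sqrt T$. Since $1/(t+1)\le(j+1)/T$, the right side has $L^2$ norm at most $6(j+1)^2/(\alpha\sqrt T)$.

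Moreover $\pi_t/\Pi\le(1-\alpha)^{2j}$, so $\|S^\circ-Y\|_{L^2}=O(T^{-1/2})$. Choose $T$ large, then $\nu$ small, then $d$ large. This proves both claims for the unclipped update, with total failure probability at most $\beta/2$.

**Clipping.** In choosing $\nu$, we may also require that all $a_t\ge(1+\tau)/2$ on the success event. Every preconditioned gradient then has norm at most $2(\|w^t\|+\tau C)/(1+\tau)$. The variable $\max_t\|w^t\|$ is bounded in probability, uniformly in $b$ and $n$, while $C=b/(\alpha\sigma)$. For large $b$, no gradient is clipped outside a further event of probability $\beta/2$. ∎
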